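# A Short Proof that Ferromagnetic Ising with Local Fields is #BIS-Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Jerrum proved that approximating the partition function of a ferromagnetic Ising system with arbitrary local fields is equivalent to approximately counting independent sets in bipartite graphs. We give a short, self-contained proof. As in their theorem, the weights are rational numbers supplied with the input. One direction is a single reduction with a one-line error bound. The other is exact: in polynomial time we build an unweighted bipartite graph whose number of independent sets equals the partition function up to an explicit factor. Using the known hardness of counting independent sets in general graphs, we also reprove their companion result that, for fixed $q>2$, the ferromagnetic $q$-state Potts model with local fields is as hard to approximate as #SAT.

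## 1 Introduction

### 1.1 The Ising model and the Potts model

Let $G=(V,E)$ be a graph with a weight $\lambda_{ij}>0$ on each edge and a weight $\mu_v>0$ on each vertex. The edge weights encode the interactions of an Ising system, and the vertex weights encode its local fields. We write the spins $-1$ and $+1$ as $0$ and $1$, so a *configuration* is a vector $x\in\{0,1\}^V$. Let $[A]$ be $1$ if the statement $A$ holds and $0$ otherwise. The partition function is $Z=CZ'$, where $C=\prod_{ij\in E}\lambda_{ij}^{-1/2}\prod_{v\in V}\mu_v^{-1/2}$ and

$$Z'=\sum_{x\in\{0,1\}^V}\ \prod_{ij\in E}\lambda_{ij}^{[x_i=x_j]}\prod_{v\in V}\mu_v^{x_v}.\tag{1}$$

In the $q$-state Potts model there is a weight $\mu_{v,c}>0$ for each vertex $v$ and spin $c$. Here $Z=CZ'$ with $C=\prod_{ij\in E}\lambda_{ij}^{-1/2}$ and

$$Z'=\sum_{\sigma:V\to\{1,\dots,q\}}\ \prod_{ij\in E}\lambda_{ij}^{[\sigma(i)=\sigma(j)]}\prod_{v\in V}\mu_{v,\sigma(v)}.\tag{2}$$

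Either system is *ferromagnetic* if $\lambda_{ij}\ge1$ on all edges. Jerrum and Sinclair [11] gave an efficient approximation algorithm for ferromagnetic Ising systems whose fields all point the same way. Goldberg and Jerrum [8] classified the problem with unrestricted fields, and their classification is our subject.

### 1.2 The complexity of approximate counting

We use the framework of Dyer, Goldberg, Greenhill and Jerrum [6]. Given an instance and a tolerance $\varepsilon\in(0,1)$, a *randomised approximation scheme* for $f$ returns the value of $f$ to within a factor $e^{\pm\varepsilon}$, with probability at least $3/4$. An *AP-reduction* from $f$ to $g$ is such a scheme for $f$ that uses a scheme for $g$ as an oracle. Its running time, and the reciprocals of the tolerances it requests, must be polynomial in the instance size and $1/\varepsilon$. We write $f\le_{\rm AP}g$ when there is one, and $f\equiv_{\rm AP}g$ when there is one in each direction.

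Let $\#\mathrm{IS}(G)$ be the number of independent sets of a graph $G$. The two main problems are as follows.

*Name.* #BIS.
*Instance.* A bipartite graph $B$.
*Output.* $\#\mathrm{IS}(B)$.

*Name.* Ferromagnetic Ising.
*Instance.* A graph with rational weights $\lambda_{ij}\ge1$ and $\mu_v>0$.
*Output.* The partition function $Z$.

Ferromagnetic Potts($q$) is defined likewise, and #SAT asks for the number of satisfying assignments of a CNF formula. The approximability of #BIS is a long-standing question; see Liu and Yin [13] for a recent account.

**Theorem 1** (Goldberg and Jerrum [8]). Ferromagnetic Ising $\equiv_{\rm AP}$ #BIS.

**Theorem 2** (Goldberg and Jerrum [8]). *For every fixed $q>2$,* Ferromagnetic Potts($q$) $\equiv_{\rm AP}$ #SAT.

The original proof of Theorem 1 has four reductions. Two of them blow up every vertex into a large complete bipartite graph and bound the contribution of unwanted configurations. A third approximates arbitrary weights by bundles of paths. Later work offers a route through implication constraints. Goldberg and Jerrum [9, Lemma 3], following Bulatov et al. [2], encode each weight by a chain of gadgets, one for each nonzero binary digit. A further AP-reduction, from [6, 7], is then needed to pass from implications to #BIS.

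Our proof of Theorem 1 needs no blow-up analysis, no approximation of weights and no outside result. Its main step, Lemma 7, removes rational vertex weights exactly without leaving the class of bipartite graphs. It does so by adding twins and leaves, in an order dictated by repeated halving.

Several ingredients are known.

- The edge identity in Section 2 is the one behind [8, Lemma 7], with the constant $4$ replaced by a large parameter. Fields proportional to degrees go back, in the language of minimum cuts, to Provan and Ball [14].
- The representation of ferromagnetic Ising systems by weighted independent sets in Lemma 8 is noted by Chen, Liu and Yin [4].
- Twins and leaves are standard tools for shifting the weights in graph polynomials [1, 10, 15].
- Lemma 7 is close in spirit to Linek's theorem [12] that every positive integer counts the independent sets of some bipartite graph (see also [3]).

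Our contribution is the halving procedure of Lemma 7, which we have not found in the literature, and the short proof that results from combining these ingredients.

### 1.3 Specifying the input parameters

We follow [8] in taking the weights to be rational. Each is given as a quotient of two binary integers.

**Observation 3.** *In both models, the problems of computing $Z$ and $Z'$ are AP-interreducible.*

*Proof.* The number $C^2$ is a rational that can be computed in polynomial time. Hence $C$ and $1/C$ can be approximated within $e^{\pm\varepsilon/2}$ in polynomial time. Multiply by an oracle answer of tolerance $\varepsilon/2$. □

From now on we work with $Z'$.

### 1.4 Outline of the paper

The two halves of Theorem 1 are Lemma 4 in Section 2 and Lemma 6 in Section 3. Section 4 proves Theorem 2 and is not needed for Theorem 1.

## 2 Reduction from #BIS to Ferromagnetic Ising

**Lemma 4.** #BIS $\le_{\rm AP}$ Ferromagnetic Ising.

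*Proof.* Let $B$ be a bipartite graph with sides $L$ and $R$, with $n$ vertices and $m$ edges, and let $d(v)$ be the degree of $v$. Put $t=\lceil 2^{n+1}/\varepsilon\rceil$. Define an Ising system on $B$ by

$$\lambda_{ij}=t,\qquad \mu_v=t^{-d(v)}\quad(v\in L),\qquad \mu_v=t^{d(v)}\quad(v\in R).$$

These weights have polynomially many bits. Configurations $x$ correspond bijectively to sets of vertices through

$$S(x)=\{i\in L:x_i=1\}\cup\{j\in R:x_j=0\}.$$

Share the factor $\mu_v^{x_v}$ equally among the edges at $v$. An edge $ij$ with $i\in L$ and $j\in R$ then contributes

$$t^{[x_i=x_j]-x_i+x_j}=\begin{cases}t^{-1},&\text{if }(x_i,x_j)=(1,0),\\ t,&\text{otherwise.}\end{cases}$$

The first case occurs exactly when both ends lie in $S(x)$. So $x$ has weight $t^m$ if $S(x)$ is independent, and weight at most $t^{m-2}$ if it is not. Since $\#\mathrm{IS}(B)\ge1$,

$$\#\mathrm{IS}(B)\le t^{-m}Z'\le\#\mathrm{IS}(B)+2^nt^{-2}\le e^{\varepsilon/2}\,\#\mathrm{IS}(B).$$

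It suffices to estimate $Z'$ with tolerance $\varepsilon/2$ and divide by $t^m$. □

The reduction in [8] produces a bipartite graph with constant weights. Theorem 1 does not require this, but it is easily recovered with the device used for the Potts model in [8, Section 4].

**Remark 5.** *For each fixed rational $\lambda>1$, Lemma 4 holds even for systems on bipartite graphs with all edge weights equal to $\lambda$ and all vertex weights in $\{1/\lambda,1,\lambda\}$.*

To see this, put $s=(\lambda^2+1)/(2\lambda)>1$. The proof above works equally well with $t=s^k\ge2^{n+1}/\varepsilon$, where $k=O(1+n+\log\varepsilon^{-1})$. With all edge weights equal to $\lambda$, summing over the spin of a new vertex gives the following factors.

| New vertex | Its weight | Factor |
|---|---|---|
| adjacent to $i$ and $j$ | $1$ | $2\lambda\cdot s^{[x_i=x_j]}$ |
| adjacent to $v$ only | $\lambda$ | $2\lambda\cdot s^{x_v}$ |
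| adjacent to $v$ only | $1/\lambda$ | $2s\cdot s^{-x_v}$ |

Replace each edge by $k$ vertices of the first kind. Give each old vertex $v$ weight $1$ and $k\,d(v)$ new neighbours, of the second kind if $v\in R$ and of the third kind if $v\in L$. This multiplies $Z'$ by a known factor, and every edge now joins an old vertex to a new one.

## 3 Reduction from Ferromagnetic Ising to #BIS

**Lemma 6.** *From an instance of* Ferromagnetic Ising *one can compute, in deterministic polynomial time, a bipartite graph $B$ and a positive rational $c$ with $\#\mathrm{IS}(B)=cZ'$. In particular,* Ferromagnetic Ising $\le_{\rm AP}$ #BIS.

We pass through the weighted form of #BIS.

*Name.* Weighted BIS.
*Instance.* A bipartite graph $H$ with a rational weight $w_v\ge0$ on each vertex.
*Output.* $W(H)=\sum_I\prod_{v\in I}w_v$, where $I$ ranges over the independent sets of $H$.

Lemma 6 is the composition of Lemmas 7 and 8 below.

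### 3.1 Reduction from Weighted BIS to #BIS

**Lemma 7.** *From an instance $H$ of* Weighted BIS *one can compute, in deterministic polynomial time, a bipartite graph $B$ and a positive integer $K$ with $\#\mathrm{IS}(B)=K\,W(H)$.*

*Proof.* We modify the weighted graph until all its weights are $1$. For a vertex $v$ of the current graph, write

$$W=P+w_vQ.$$

Here $P$ is the total weight of the independent sets that avoid $v$, and $Q$ is the total weight of those that avoid both $v$ and its neighbours. We use two moves at $v$.

- **Leaf($r$).** Attach to $v$ a new leaf of weight $r\ge0$, and multiply $w_v$ by $1+r$. The new total is $(1+r)P+(1+r)w_vQ=(1+r)W$.
- **Twin.** Add a new vertex of weight $1$ with the same neighbours as $v$, and replace $w_v$ by $w'=(w_v-1)/2$. An independent set may contain $v$, its twin, both or neither, so the new total is $P+(w'+1+w')Q=W$.

Both moves keep the graph bipartite, and neither changes any existing weight except $w_v$.

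First we clear denominators. At each vertex of $H$, with weight $a/b$ for integers $a\ge0$ and $b\ge1$, apply Leaf($b-1$). All weights are now non-negative integers. Delete the vertices of weight $0$, which does not affect $W$.

Next we treat the remaining vertices one at a time. While the current vertex has weight $k\ge2$, perform the following round:

> Apply Twin. If $k$ is even, then also apply Leaf($1$).

The vertices created in a round have weight $1$, and the weight of the current vertex changes by

$$k\longmapsto\begin{cases}(k-1)/2,&\text{if $k$ is odd,}\\ k-1,&\text{if $k$ is even.}\end{cases}$$

The result is again a positive integer. An odd round deletes the last binary digit of $k$, and an even round leaves a smaller odd number. So the weight reaches $1$ after at most two rounds per binary digit.

The total number of moves is therefore linear in the length of the input, and each move takes polynomial time. Let $B$ be the final graph. All its weights are $1$, so $\#\mathrm{IS}(B)=W(B)=K\,W(H)$, where $K$ is the product of the integers $1+r$ over all the Leaf moves. □

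### 3.2 Reduction from Ferromagnetic Ising to Weighted BIS

**Lemma 8.** *From an instance of* Ferromagnetic Ising *one can compute, in deterministic polynomial time, an instance $H$ of* Weighted BIS *with $W(H)=Z'\prod_{e\in E}\lambda_e$.*

*Proof.* Let $H$ be the incidence graph of $G=(V,E)$. Its sides are $V$ and $E$, and each $e\in E$ is adjacent to its two endpoints. Set

$$w_v=\mu_v\prod_{e\ni v}\lambda_e\quad(v\in V),\qquad w_e=\lambda_e^2-1\quad(e\in E).$$

We have $w_e\ge0$ because the system is ferromagnetic.

An independent set of $H$ consists of an arbitrary set $S\subseteq V$ together with any set of edges having no endpoint in $S$. If $x$ is the indicator vector of $S$, then the independent sets with this choice of $S$ have total weight

$$\prod_{v\in V}w_v^{x_v}\prod_{ij\in E}(1+w_{ij})^{(1-x_i)(1-x_j)}=\prod_{v\in V}\mu_v^{x_v}\prod_{ij\in E}\lambda_{ij}^{\,x_i+x_j+2(1-x_i)(1-x_j)}.$$

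The exponent of $\lambda_{ij}$ is $2$ if $x_i=x_j$ and $1$ otherwise, so it equals $1+[x_i=x_j]$. Sum over $x$ and compare with (1). □

This proves Lemma 6, with $c=K\prod_e\lambda_e$, and completes the proof of Theorem 1.

## 4 The Potts model

We now prove Theorem 2. We quote two results from [6]:

- Every function in #P is AP-reducible to #SAT.
- #SAT is AP-reducible to counting independent sets in arbitrary graphs [6, Theorem 3].

Multiplying (2) by the product of the denominators of all the weights gives a sum of polynomial-time computable non-negative integers, one for each configuration. This is a #P function, so Ferromagnetic Potts($q$) $\le_{\rm AP}$ #SAT.

For the converse, it is enough to estimate $\#\mathrm{IS}(G)$ for an arbitrary graph $G$ with $n$ vertices and $m$ edges. We adapt Section 2, using the fields to confine each vertex to two of three spins. A similar device appears in the hardness proof for multiterminal cuts [5], from which [8] derives Theorem 2.

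Orient the edges of $G$ arbitrarily and let $d^+(v)$ be the out-degree of $v$. Put $t=\lceil2q^{3n}/\varepsilon\rceil$ and $\eta=t^{-(3n+m+1)}$. For each vertex $v$, take a path $a_vb_vc_v$ whose two edges have weight $t^2$. For each arc $(u,v)$, add an edge $c_ua_v$ of weight $t$. The vertex weights are as follows.

| | spin $1$ | spin $2$ | spin $3$ | any other spin |
|---|---|---|---|---|
| $a_v$ | $t$ | $1$ | $\eta$ | $\eta$ |
| $b_v$ | $\eta$ | $1$ | $1$ | $\eta$ |
| $c_v$ | $t\cdot t^{-d^+(v)}$ | $\eta$ | $1$ | $\eta$ |

A configuration that uses an entry $\eta$ has weight at most $\eta\,t^{4n+m}t^{2n}=t^{3n-1}$.

Consider any other configuration $\sigma$, and share the factor $t^{-d^+(u)}$, where it occurs, among the arcs leaving $u$. The arc $(u,v)$ then contributes $t^{-1}$ if $\sigma(c_u)=1$ and $\sigma(a_v)=2$, and contributes $1$ otherwise. The path $a_vb_vc_v$ contributes $t^3$ if its spins are $(2,2,1)$ or $(1,3,3)$, and at most $t^2$ otherwise.

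Hence $\sigma$ has weight $t^{3n}$ when every path is in one of these two states and the vertices $v$ in state $(2,2,1)$ form an independent set of $G$. Each independent set arises from exactly one such $\sigma$, and all other configurations have weight at most $t^{3n-1}$. Therefore

$$\#\mathrm{IS}(G)\le t^{-3n}Z'\le\#\mathrm{IS}(G)+q^{3n}/t\le e^{\varepsilon/2}\,\#\mathrm{IS}(G).$$

All weights have polynomially many bits, so one oracle call with tolerance $\varepsilon/2$ gives the required reduction. This proves Theorem 2.
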